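# Error Bounds and an Implicit Multifunction Theorem in Banach Spaces from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Ngai–Théra error bound estimate for a lower semicontinuous function on a Banach space equipped with an abstract subdifferential. No variational principle is quoted. A sequence is chosen to satisfy one inequality, which is then summed once and passed to the limit once. The global and local error bounds and the implicit multifunction theorem for parametric inequalities follow, with the original constants.

## 1. Introduction

Consider a lower semicontinuous function $f\colon X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$, and the solution set

$$S=\{x\in X: f(x)\le 0\}.\tag{1}$$

An error bound estimates the distance $d(x,S)$ by a multiple of the residual $[f(x)]_+=\max\{f(x),0\}$. The subject goes back to Hoffman [6]. Ngai and Théra [11, Theorem 3.1] obtained such an estimate from a lower bound on the norms of nearby subgradients, for an arbitrary presubdifferential. They deduced from it an implicit multifunction theorem for parametric inequalities [11, Theorem 3.2].

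Their proof combines Ekeland's variational principle [4] with the sum rule contained in the definition of a presubdifferential. The related estimates in [1], [7, Lemma 7.1] and [2, Proposition 3.1] also rest on Ekeland's principle. These proofs are brief because the construction of the required point is left to that principle.

Here we prove the estimate directly from the definitions. The whole argument, construction included, is about as long as the deduction from Ekeland's principle in [11]. We almost minimize $[f]_++\sigma\|\cdot-x_{n-1}\|$ over the whole space and call the result $x_n$. There is no ordering of $X$, no family of nested sets, no descent condition and no stopping test.

This kind of step is not new. It is a proximal step with summable errors, as in Rockafellar [12], with the norm in place of its square. The closest argument we know is the proof of Ekeland's principle by Klatte and Kummer [9], which uses such steps together with a descent condition. Related iteration schemes appear in [8], and exact proximal points of convex functions are used for a similar purpose in [3]. Our simplification is to discard descent and everything needed to maintain it. The values of $f$ may then rise slightly, but the estimate already allows for such a rise.

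Section 2 fixes the definitions. Section 3 proves Theorem 3.1, Corollary 3.1 and Theorem 3.2 of [11], under the same numbers. Section 4, on which these proofs do not depend, compares the argument with earlier ones. The coderivative results and further applications in [11] are not treated here.

## 2. Preliminaries

We write $X^*$ for the dual of $X$ and $B(x,r)$ for the open ball with center $x$ and radius $r$. By convention $\inf\emptyset=+\infty$, so $d(x,\emptyset)=+\infty$.

Following [11], a *presubdifferential* on $X$ assigns a set $\partial f(x)\subset X^*$ to each function $f\colon X\to\mathbb R\cup\{+\infty\}$ and each $x\in X$. This set is taken to be empty when $f(x)=+\infty$. Three rules are required.

- **(C1)** For convex $f$, the set $\partial f(x)$ is the subdifferential of convex analysis.
- **(C2)** Functions that agree near $x$ have the same presubdifferential at $x$.
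- **(C3)** Suppose that $f$ is lower semicontinuous, $g\colon X\to\mathbb R$ is convex and Lipschitz, and $f+g$ has a finite local minimum at $z$. Then for each $\delta>0$ there are $u,v$ within distance $\delta$ of $z$, and $u^*\in\partial f(u)$, $v^*\in\partial g(v)$, such that
$$|f(u)-f(z)|<\delta\quad\text{and}\quad\|u^*+v^*\|<\delta.$$

In [11], the first inequality in (C3) appears as $|f(u)-f(v)|<\delta$. We read this as a misprint: the form above is the standard one, and it is the one used in the proof given there.

By (C1), every subgradient of $\sigma\|\cdot-z\|$, where $\sigma>0$, has norm at most $\sigma$. The proofs in Section 3 do not use (C2).

## 3. The Error Bound and the Implicit Multifunction Theorem

We begin with the main estimate of Ngai and Théra.

**THEOREM 3.1.** *Let $\partial$ be a presubdifferential on a Banach space $X$, let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $S$ be given by (1). For $\bar x\notin S$ and a real number $\gamma>0$, put $r=\min\{\gamma,d(\bar x,S)\}$ and*

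$$m(\varepsilon)=\inf\{\|x^*\|: x\in B(\bar x,r),\ x^*\in\partial f(x),\ f(x)\le f(\bar x)+\varepsilon\},\qquad m=\lim_{\varepsilon\downarrow0}m(\varepsilon).$$

*Then $f(\bar x)\ge mr$.*

*Proof.* Since $S$ is closed, $r>0$. We may assume that $f(\bar x)$ is finite. Fix $\varepsilon>0$ and put $\sigma=(f(\bar x)+2\varepsilon)/r$ and $\varphi=[f]_+$. As $\varphi\ge0$, we can start from $x_0=\bar x$ and choose $x_1,x_2,\dots$ successively so that

$$\varphi(x_n)+\sigma\|x_n-x_{n-1}\|\le\varphi(x)+\sigma\|x-x_{n-1}\|+2^{-n}\varepsilon\qquad\text{for all }x\in X.\tag{2}$$

Taking $x=x_{n-1}$ in (2) and summing gives

$$\varphi(x_n)+\sigma\sum_{k=1}^n\|x_k-x_{k-1}\|\le f(\bar x)+\varepsilon<\sigma r.$$

Hence $(x_n)$ converges to some $z\in B(\bar x,r)$, and $\varphi(z)\le f(\bar x)+\varepsilon$ by lower semicontinuity. Taking the lower limit in (2) with $x$ fixed gives

$$\varphi(z)\le\varphi(x)+\sigma\|x-z\|\qquad\text{for all }x\in X.$$

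Since $\varphi=f$ on $B(\bar x,r)$, the function $f+\sigma\|\cdot-z\|$ has a local minimum at $z$. By (C3) with $0<\delta<\min\{\varepsilon,r-\|z-\bar x\|\}$, there are $u\in B(\bar x,r)$ and $u^*\in\partial f(u)$ with $f(u)\le f(\bar x)+2\varepsilon$ and $\|u^*\|\le\sigma+\varepsilon$. Therefore

$$m(2\varepsilon)\le\frac{f(\bar x)+2\varepsilon}{r}+\varepsilon,$$

and it remains to let $\varepsilon\downarrow0$. $\square$

For the rest of this section, $m$ denotes a positive constant. Suppose that $\|u^*\|\ge m$ whenever $u\in B(x,\gamma)\setminus S$ and $u^*\in\partial f(u)$. Then

$$m\min\{\gamma,d(x,S)\}\le[f(x)]_+.\tag{3}$$

This is trivial for $x\in S$. Otherwise it follows from Theorem 3.1 with $\bar x=x$, because $B(x,r)\subset B(x,\gamma)\setminus S$.

Inequality (3) gives the familiar global and local criteria (see [11, 13] and the references there).

**COROLLARY 3.1.** *Let $X$, $\partial$, $f$ and $S$ be as in Theorem 3.1, with $f\not\equiv+\infty$, and let $m>0$.*

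*(i) If $\|u^*\|\ge m$ whenever $u\notin S$ and $u^*\in\partial f(u)$, then $S\ne\emptyset$ and $d(x,S)\le[f(x)]_+/m$ for every $x\in X$.*

*(ii) Let $x_0\in S$ and $\varepsilon>0$. If $\|u^*\|\ge m$ whenever $u\in B(x_0,\varepsilon)\setminus S$ and $u^*\in\partial f(u)$, then $d(x,S)\le[f(x)]_+/m$ whenever $\|x-x_0\|\le\varepsilon/2$.*

The condition $f\not\equiv+\infty$, which is tacit in [11], is needed only for the assertion $S\ne\emptyset$.

*Proof.* For (i), let $\gamma\to+\infty$ in (3). At a point where $f$ is finite, the resulting bound shows that $S\neq\emptyset$. For (ii), take $\gamma=\varepsilon/2$ in (3), noting that $B(x,\gamma)\subset B(x_0,\varepsilon)$ and $d(x,S)\le\gamma$. $\square$

Now let $P$ be a metric space and $f\colon X\times P\to\mathbb R\cup\{+\infty\}$. Consider the implicit multifunction

$$S(p)=\{x\in X:f(x,p)\le0\},$$

and write $\partial_xf(x,p)$ for the presubdifferential of $f(\cdot,p)$ at $x$. The next result is due to Ledyaev and Zhu [10] in Fréchet smooth spaces, and to Ngai and Théra in this generality.

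**THEOREM 3.2.** *Let $\partial$ be a presubdifferential on a Banach space $X$, let $P$ be a metric space, let $U\subset X\times P$ be open, and let $m>0$. Assume that*

*(i) $(\bar x,\bar p)\in U$ and $\bar x\in S(\bar p)$;*

*(ii) $f(\bar x,\cdot)$ is upper semicontinuous at $\bar p$;*

*(iii) $f(\cdot,p)$ is lower semicontinuous for all $p$ near $\bar p$;*

*(iv) $\|\xi\|\ge m$ whenever $(x,p)\in U$, $f(x,p)>0$ and $\xi\in\partial_xf(x,p)$.*

*Then $\bar x$ and $\bar p$ have open neighborhoods $V$ and $W$ such that, for all $x\in V$ and $p\in W$,*

$$V\cap S(p)\ne\emptyset\qquad\text{and}\qquad d(x,S(p))\le\frac1m[f(x,p)]_+.$$

*Proof.* Choose $\rho>0$ and an open neighborhood $W$ of $\bar p$ with $B(\bar x,3\rho)\times W\subset U$. By (i)–(iii), we can shrink $W$ so that, for $p\in W$, the function $f(\cdot,p)$ is lower semicontinuous and $f(\bar x,p)<m\rho$. Put $V=B(\bar x,\rho)$. By (iv) and (3),

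$$m\min\{2\rho,d(x,S(p))\}\le[f(x,p)]_+\qquad\text{for all }x\in V,\ p\in W.\tag{4}$$

At $x=\bar x$ this gives $d(\bar x,S(p))<\rho$, so $S(p)$ meets $V$. Consequently $d(x,S(p))<2\rho$ for every $x\in V$, and (4) is the required estimate. $\square$

## 4. Comparison with Earlier Proofs

To quote Ekeland's principle in a proof of Theorem 3.1 is to quote the essential part of the theorem. The following observation makes this precise.

**PROPOSITION 4.1.** *Every Banach space $X\ne\{0\}$ carries a presubdifferential $\partial_0$ with the following property: if $x^*\in\partial_0f(x)$, then $x$ is a local minimizer of $f+\|x^*\|\,\|\cdot-x\|$.*

*Proof.* Let $f(x)$ be finite. If $f$ agrees near $x$ with a convex function $h$, let $\partial_0f(x)$ be the convex subdifferential of $h$ at $x$, which depends only on the values of $h$ near $x$. Otherwise, let $\partial_0f(x)$ consist of all $x^*$ such that $x$ is a local minimizer of $f+\|x^*\|\,\|\cdot-x\|$. The stated property, (C1) and (C2) are immediate.

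Let $f,g,z,\delta$ be as in (C3). If $f$ agrees near $z$ with a convex $h$, then $z$ minimizes $h+g$. Since $g$ is continuous, the Moreau–Rockafellar rule gives $0\in\partial_0(h+g)(z)=\partial_0h(z)+\partial_0g(z)$. So (C3) holds with $u=v=z$.

Otherwise, put
$$L=\sup\{\|v^*\|:v\in B(z,\delta),\ v^*\in\partial_0g(v)\}.$$
The convex Lipschitz function $g$ has a subgradient at every point, $L$ is finite, and $g(y)-g(z)\le L\|y-z\|$ for $y\in B(z,\delta)$. Thus $z$ is a local minimizer of $f+L\|\cdot-z\|$, and $\partial_0f(z)$ contains every functional of norm $L$. Choose $v\in B(z,\delta)$ and $v^*\in\partial_0g(v)$ with $\|v^*\|>L-\delta$, and write $v^*=\|v^*\|e^*$ with $\|e^*\|=1$. Then (C3) holds with $u=z$ and $u^*=-Le^*$. $\square$

Apply Theorem 3.1 to $\partial_0$, with $f(\bar x)$ finite. For all $\sigma>f(\bar x)/r$ and $\varepsilon>0$, it produces a point $z\in B(\bar x,r)$ that satisfies $f(z)\le f(\bar x)+\varepsilon$ and locally minimizes $f+\sigma\|\cdot-z\|$. This is a local form of Ekeland's conclusion. Every proof of the theorem therefore establishes the existence of such points, and proofs should be compared with that construction included.

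*The order-theoretic construction.* The usual proof of Ekeland's principle orders $X$ by declaring $y\preceq x$ when $\varphi(y)+\sigma\|y-x\|\le\varphi(x)$. One verifies that this relation is transitive and that its lower sets are closed. One then almost minimizes $\varphi$ over successive lower sets, shows that these sets shrink to a point, and checks that this point is minimal. A concise recent account, with a transfinite alternative, is [5, Section 3.2]. In (2) the competitor $x$ ranges over all of $X$ at every step. There is thus no admissibility to maintain, and minimality is simply the limit of (2).

*The Klatte–Kummer construction.* As we recall it, the proof in [9] works with the auxiliary function
$$h(x)=\inf_y\{\varphi(y)+\sigma\|y-x\|-\varphi(x)\}.$$
It stops if $h(x_n)=0$. Otherwise it requires the next point both to give strict descent and almost to attain the infimum. It concludes through the upper semicontinuity of $h$. Our construction is a reduction of that one, in which only the second requirement is kept. The price is the bound $f(z)\le f(\bar x)+\varepsilon$ in place of $f(z)\le f(\bar x)$. This costs nothing in Theorem 3.1, since (C3) introduces an error of the same kind anyway.

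*The remaining steps.* In [11] the sum rule is applied to $[f]_+$, and the resulting subgradient is transferred to $f$ by (C2). Applying the rule to $f$ itself removes that step and that axiom. For Theorem 3.2, the proof in [11] uses Theorem 3.1 twice: once in an argument by contradiction for solvability, and once for the estimate. Here both conclusions are read off from (4).
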